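\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normi}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
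\DeclareMathOperator{\im}{Im}

\title{A Dimension-Free Test for Matrix-Valued $H_\infty$\\ Gaussian Processes with Independent Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Devonport, Seiler and Arcak gave sufficient conditions for a scalar Gaussian transfer function to lie in $H_\infty$ almost surely. We extend their test to finite or infinite transfer matrices whose entries are independent, centered, causal Gaussian processes, each with its own continuous and possibly nonstationary covariance. Under a weakening of their continuity condition, imposed uniformly over the entries, two explicit conditions on the variances are necessary and sufficient for membership in $H_\infty$. The test follows from a bound on the expected $H_\infty$ norm that does not involve the dimension and has an optimal leading constant.
\end{abstract}

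\section{Introduction}

Gaussian processes are standard priors for an unknown linear system, whether they are placed on the impulse response \citep{PD10} or on the transfer function \citep{LC16}. When there are several inputs or outputs, a natural choice is to give each channel an independent prior, as in \citet{NJU26}. Such a prior can also serve as an uncertainty model in a small-gain argument, provided that its realizations have finite $H_\infty$ norm and that we can estimate this norm.

\citet{DSA22} studied this requirement for one input and one output. Their general test has two parts: a trace condition, whose role is to place the realizations in $H_2$, and a logarithmic continuity condition on the covariance. The later paper \citet{DSA23}, also scalar, treats kernels that are analytic across the unit circle and bounds the probability of a large gain. For a single channel the question can be settled by classical tools, since boundedness of Gaussian processes is characterized by \citet{T87}; see \citet{MP81} for the stationary case. Applying these tools channel by channel, however, gives gain bounds that deteriorate with the size of the system and says nothing about infinite networks.

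Random matrix theory describes the dependence on size at a fixed frequency. Building on \citet{BvH16}, \citet{LvHY18} determined, up to universal constants, the expected norm of a Gaussian matrix with independent entries and arbitrary variances. For a supremum over a parameter, the closest result we know is that of \citet{FM22}. Their bound for an $n\times n$ matrix is a chaining term plus $\sqrt n$ times the scale of the largest entry, so it does not see the variance profile. Dimension-free bounds are available in special cases: for a single row \citep{KMR14}, for channels that are scaled copies of one process (Chevet's inequality), and for stationary channels (Fernique's theorem on vector-valued Fourier series). The last two tools are in \citet[Chapters 3 and 13]{LT91}. We know of no such bound when each channel has its own nonstationary covariance, as happens when the channels resonate at different frequencies.

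Our contribution is a bound for this case. For a finite or infinite matrix $F$ of independent, centered, causal Gaussian channels (Definition~\ref{def:array}), Theorem~\ref{thm:main} gives
\[
c(\rho+M)\le \Ex\normi{F}\le(1+\eta)\rho+C(\eta^{-3}M+\eta^{-1}\Gamma),\qquad 0<\eta\le1,
\]
with universal constants. Here $\rho$ is computed from the row and column sums of the variances, one frequency at a time, and $M$ measures how many channels have a large peak variance. The quantity $\Gamma$ measures the \emph{entrywise} regularity of the covariances. It is finite whenever the channels satisfy the continuity condition of \citet{DSA22} with common constants. Thus, if $\Gamma<\infty$, the realizations lie in $H_\infty$ exactly when $\rho$ and $M$ are finite. This statement contains the scalar test of \citet{DSA22} and, for constant $F$, the boundedness criterion of \citet{LvHY18} for centered matrices.

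The inequality cannot be obtained by adding a chaining error to the worst single-frequency gain. Proposition~\ref{prop:gap} shows that $\Ex\normi F$ can exceed that gain by a fixed factor even when $M$ and $\Gamma$ are negligible. We instead replace $F$ by sums of independent random matrices along the branches of a tree of frequency sets, and show that one matrix inequality survives along all branches at once.

Sections~\ref{sec:notation} and~\ref{sec:prelim} fix the notation and the model. Section~\ref{sec:main} develops the tools and proves the test. Section~\ref{sec:gain} derives a gain certificate for priors and posteriors, and gives examples that show the reach and the limits of the test.

\section{Notation}\label{sec:notation}

We write $E=\{z\in\C:|z|>1\}$, $\bar E$ for its closure, and $\T$ for the unit circle. A star denotes the conjugate or adjoint. For matrices, $\norm\cdot$ is the operator norm, $\norm\cdot_\HS$ is the Hilbert--Schmidt norm, and $\preceq$ is the semidefinite order. The Euclidean norm is $|\cdot|$, the coordinate vectors are $e_j$, and $P_J$ is the projection onto the coordinates in $J$. For a scalar random variable, $\norm\xi_p=(\Ex|\xi|^p)^{1/p}$. The letters $C,c$ denote positive universal constants that may change from line to line.

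All Gaussian variables are centered. A complex family is Gaussian when its real and imaginary parts are jointly Gaussian. No assumption is made on the complementary covariance.

\section{Preliminaries}\label{sec:prelim}

\subsection{Suprema of Gaussian Processes}

For a finite set $T$ with a pseudometric $d$, Talagrand's functional is
\[
\gamma_2(T,d)=\inf\max_{t\in T}\sum_{n\ge0}2^{n/2}\diam A_n(t).
\]
The infimum is over nested partitions $\mathcal A_n$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, and $A_n(t)$ is the cell containing $t$. We use four standard facts \citep{LT91,T21}.

\begin{enumerate}
\item[(G1)] \emph{Sudakov--Fernique inequality.} If real Gaussian processes satisfy $\norm{\xi_t-\xi_{t'}}_2\le\norm{\zeta_t-\zeta_{t'}}_2$ for all $t,t'$, then $\Ex\sup\xi_t\le\Ex\sup\zeta_t$.
\item[(G2)] \emph{Concentration.} Let $\psi$ be an $L$-Lipschitz function of a standard Gaussian vector, or an almost surely finite supremum of a countable real Gaussian family with variances at most $L^2$. If $a=\Ex\psi$, or if $\Prob(\psi\le a)\ge\frac12$, then $\Prob(\psi>a+x)\le e^{-x^2/2L^2}$ for $x\ge0$. Also $\norm{\psi-\Ex\psi}_p\le CL\sqrt p$ for $p\ge1$.
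\item[(G3)] \emph{Zero-one law.} The supremum of the moduli of a countable Gaussian family is either almost surely infinite or integrable.
\item[(G4)] \emph{Majorizing measures.} If a real Gaussian process satisfies $\norm{\xi_t-\xi_{t'}}_2\ge d(t,t')$ on $T$, then $\gamma_2(T,d)\le C\,\Ex\max_T\xi_t$.
\end{enumerate}

\subsection{Matrix-Valued $H_\infty$ Gaussian Processes}

\begin{definition}\label{def:array}
A \emph{causal channel} is a complex Gaussian process $f$ on $\bar E$ whose Hermitian covariance $k(z,w)=\Ex[f(z)f(w)^*]$ is bounded and continuous on $\bar E\times\bar E$ and analytic in $z\in E$. An \emph{array} is a matrix $F=(f_{ij})$ of independent causal channels, with finitely or countably many rows and columns. The covariance of $f_{ij}$ is denoted $k_{ij}$.
\end{definition}

For a causal channel, $z\mapsto f(z)$ is a bounded continuous map into $L^2(\Prob)$. It is analytic on $E$, because its inner product with each $f(w)$ is. Hence it is the Poisson integral of its values on $\T$, and $f(z)=\sum_{n\ge0}h_nz^{-n}$ on $E$ with $\sup_n\norm{h_n}_2<\infty$. Almost surely this series converges throughout $E$, and we always use the resulting analytic version.

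\begin{definition}
The norm of an infinite matrix is the supremum of the norms of its finite submatrices, and $\normi F=\sup_{z\in E}\norm{F(z)}$. An array is an \emph{$H_\infty$ process} if $\normi F<\infty$ almost surely.
\end{definition}

The realizations of an $H_\infty$ process are bounded analytic functions whose values are operators between $\ell^2$ spaces. Radial limits along a sufficiently fast sequence of radii give a version on $\T$ with the same bound.

\begin{lemma}\label{lem:circle}
$\Ex\normi F$ is the supremum of $\Ex\max_{t\in T}\norm{X(t)}$ over all finite submatrices $X$ of $F$ and all finite $T\subset\T$.
\end{lemma}

\begin{proof}
By monotone convergence the statement holds with $E$ in place of $\T$. For $t\in\T$, $X(t)$ is an $L^2$ limit of values at points of $E$, which gives one inequality. For $z\in E$, the Poisson formula makes $X(z)$ an $L^2$ limit of convex combinations of values on $\T$, which gives the other.
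\end{proof}

Our test uses three quantities, all computed from the Hermitian covariances on $\T$. The first is
\[
\rho=\sup_{t\in\T}\big(\rho_1(t)+\rho_2(t)\big),\qquad
\rho_1(t)^2=\sup_i\sum_jk_{ij}(t,t),\qquad
\rho_2(t)^2=\sup_j\sum_ik_{ij}(t,t).
\]
For the second, let $s_{ij}=\max_{t\in\T}k_{ij}(t,t)^{1/2}$ and $s=\sup_{ij}s_{ij}$, and set
\[
\nu(\varepsilon)=\#\{(i,j):s_{ij}\ge\varepsilon\},\qquad
M=\sup_{\varepsilon>0}\varepsilon\sqrt{\log(1+\nu(\varepsilon))}.
\]
Note that $s\sqrt{\log2}\le M$. The third is
\[
\Gamma=\sup_{T\subset\T\text{ finite}}\gamma_2(T,d),\qquad
d(t,t')=\sup_{ij}\norm{f_{ij}(t)-f_{ij}(t')}_2 .
\]
If $d(t,t')\le\omega(|t-t'|)$ with $\omega$ nondecreasing, then cutting $\T$ into equal arcs gives
\begin{equation}\label{eq:modulus}
\Gamma\le\omega(2)+\sum_{n\ge1}2^{n/2}\,\omega\big(2\pi\,2^{-2^n}\big).
\end{equation}
In particular, $\Gamma<\infty$ if there are $B,\alpha,h_0>0$ such that, for all $i,j$ and all $0<|t-t'|<h_0$,
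\begin{equation}\label{eq:dsa}
k_{ij}(t,t)+k_{ij}(t',t')-2\re k_{ij}(t,t')\le\frac{B}{\big|\log|t-t'|\big|^{1+\alpha}}.
\end{equation}
For one channel, \eqref{eq:dsa} is the sum of the two continuity conditions that \citet{DSA22} impose on the real and imaginary parts.

\section{Characterizing Matrix-Valued $H_\infty$ Gaussian Processes}\label{sec:main}

We first study what happens to a positive definite matrix when one Gaussian matrix is subtracted from it. We then reduce an array to sums of such matrices, and finally combine the two steps.

\subsection{Adding One Gaussian Layer}

A \emph{$(b,\sigma)$-layer} is a finite Hermitian matrix $Z$ with zero diagonal and independent complex Gaussian entries above the diagonal, such that $b_{ij}=\norm{Z_{ij}}_2$ satisfies $b_{ij}\le b$ and $\sum_jb_{ij}^2\le\sigma^2$. We can write $Z=\sum_kg_kA_k$ with independent real standard Gaussians $g_k$ and Hermitian $A_k$, in such a way that $g\mapsto Z$ is $\sqrt2\,b$-Lipschitz for $\norm\cdot_\HS$. For Hermitian $Q$, put
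\[
S(Q)=\sum_kA_kQA_k,\qquad \Delta(Q)=\diag\Big(\sum_jb_{ij}^2Q_{jj}\Big)_i .
\]
The matrix $S(Q)-\Delta(Q)$ has entries $\Ex[Z_{ij}^2]\,Q_{ji}$. It follows that
\begin{equation}\label{eq:S}
S(Q)\preceq\Delta(Q)+b\sigma\norm Q I,\qquad\text{and}\qquad S(Q)\preceq2\Delta(Q)\ \text{ if }Q\succeq0.
\end{equation}
For the first inequality, the absolute row sums of the difference are at most $(\sum_jb_{ij}^4)^{1/2}\norm Q$. For the second, use $2|x_ix_jQ_{ji}|\le|x_i|^2Q_{jj}+|x_j|^2Q_{ii}$.

Let $\ell_k$ be the creation operators on the full Fock space with vacuum vector $\Omega$, so that $\ell_k^*\ell_m=\delta_{km}I$ and $\ell_k^*\Omega=0$. The free model of $X=A_0+\sum_kg_kA_k$ is
\[
X^\free=A_0\otimes I+\sum_kA_k\otimes(\ell_k+\ell_k^*).
\]
We write $\langle\cdot\rangle_\Omega$ for compression to $\C^n\otimes\Omega$, and omit factors $\otimes I$ when no confusion can arise.

\begin{lemma}[\citealp{BBvH23}, Theorem 2.8]\label{lem:bbvh}
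Let $A_0,A_1,\dots$ be finitely many Hermitian $n\times n$ matrices. Put $\sigma_X^2=\norm{\sum_{k\ge1}A_k^2}$ and $v_X^2=\sup_{\norm Q_\HS\le1}\sum_{k\ge1}|\trace A_kQ|^2$. Then for nonreal $\zeta$,
\[
\big\lVert\Ex(\zeta-X)^{-1}-\langle(\zeta-X^\free)^{-1}\rangle_\Omega\big\rVert\le v_X^2\sigma_X^2\,|\im\zeta|^{-5}.
\]
\end{lemma}

If $X-A_0$ is a $(b,\sigma)$-layer, then $\sigma_X\le\sigma$ and $v_X^2\le2b^2$. We need the following consequence: if $h$ is smooth and $|h^{(m)}(x)|\le C(1+|x|)^{-m}$ for $0\le m\le6$, then
\begin{equation}\label{eq:smooth}
\big\lVert\Ex h(X)-\langle h(X^\free)\rangle_\Omega\big\rVert\le Cb^2\sigma^2 .
\end{equation}
To see this, suppose first that $h$ is supported in $[-4,4]$. Let $\tilde h(x+\ii y)$ be the product of $\sum_{m\le5}h^{(m)}(x)(\ii y)^m/m!$ with a fixed cutoff in $y$. Then $|\bar\partial\tilde h|\le C|y|^5$, and \eqref{eq:smooth} follows from Lemma~\ref{lem:bbvh} and the Helffer--Sj\"ostrand formula $h(X)=\pi^{-1}\int\bar\partial\tilde h(\zeta)(X-\zeta)^{-1}dx\,dy$. In general, a dyadic partition of unity gives $h(x)=\sum_{m\ge0}h_m(2^{-m}x)$, where the $h_m$ are supported in $[-4,4]$ and uniformly bounded in $C^6$. The first case, applied to $2^{-m}X$, bounds the $m$th error by $C2^{-4m}b^2\sigma^2$.

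The next lemma is a finite-dimensional form of the upper bound in the formula of \citet{L99}. The eigenvalue bounds of \citet{BBvH23} would require $b(\log n)^{3/2}$ to be small, whereas we need to work at the scale $b\sqrt{\log n}$.

\begin{lemma}\label{lem:layer}
Let $Z$ be an $n\times n$ $(b,1)$-layer, let $p\ge\max(4,\log n)$, and suppose that $\delta=(b^2p)^{1/6}\in(0,1]$. If $N\succeq\delta I$ is deterministic, then with probability at least $1-e^{-2p}$,
\[
Z\preceq N+\Delta(N^{-1})+C_1\delta I,
\]
where $C_1$ is universal.
\end{lemma}

\begin{proof}
Divide $Z$ and $N$ by $\delta$. After renaming, $Z$ is a $(b,\sigma)$-layer with $\sigma\ge1$ and $b^2\sigma^4p=1$, we have $N\succeq I$, and the error term to be proved is $C_1I$. Put $G=N^{-1}$ and
\[
X_u=\sqrt u\,Z-N-u\Delta(G)-I,\qquad 0\le u\le1 .
\]

\emph{The free model.} Let $\cL=\sqrt u\sum_kA_k\otimes\ell_k$ and $Y=N^{1/2}-N^{-1/2}\cL$. Let $\Pi$ be the projection onto $\C^n\otimes\Omega$, so that $\Pi\cL=0$. By \eqref{eq:S} and $b\sigma\le1$,
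\[
-X_u^\free\succeq N+uS(G)-\cL-\cL^*=Y^*Y\succeq Y^*\Pi Y=N\Pi .
\]
Thus $X_u^\free\preceq0$ and $\langle(I-X_u^\free)^{-1}\rangle_\Omega\preceq(I+N)^{-1}\preceq G$.

Fix smooth functions $0\le h\le2$ and $0\le\chi\le1$ as follows: $h(x)=1/(2-x)$ for $x\le1$ and $h(x)=0$ for $x\ge3/2$, while $\chi(x)=0$ for $x\le0$ and $\chi(x)=1$ for $x\ge1$. Then \eqref{eq:smooth} gives
\[
\Ex h(X_u)\preceq G+Cb^2\sigma^2I,\qquad \Ex\chi(X_u)^2\preceq Cb^2\sigma^2I .
\]

\emph{Fluctuations.} Define
\[
U_i=\Delta\big(h(X_u)-G\big)_{ii},\qquad
V_i=\Delta\big(\chi(X_u)^2\big)_{ii}=\norm{\chi(X_u)\diag(b_{ij})_j}_\HS^2 .
\]
Both have mean at most $Cb^2\sigma^4=C/p$. A Lipschitz function of a real variable acts on Hermitian matrices with the same Lipschitz constant for $\norm\cdot_\HS$. Hence $U_i$ is $Cb^2\sigma$-Lipschitz in $g$, and $\sqrt{V_i}$ is $Cb^2$-Lipschitz. By (G2),
\begin{equation}\label{eq:UV}
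\norm{(U_i)_+}_p\le C,\qquad \norm{V_i}_{p/2}\le C(1/p+b^4p)\le C/p .
\end{equation}

\emph{The top eigenvalue.} Let $\varphi(x)=(x-2)_+^p$ and $\mu(u)=\Ex\trace\varphi(X_u)$, so that $\mu(0)=0$. Let $\lambda_\alpha$ and $x_\alpha$ be the eigenvalues and orthonormal eigenvectors of $X_u$. Gaussian integration by parts gives
\[
\mu'(u)=-\Ex\trace\varphi'(X_u)\Delta(G)+\frac12\,\Ex\sum_{k,\alpha,\beta}\frac{\varphi'(\lambda_\alpha)-\varphi'(\lambda_\beta)}{\lambda_\alpha-\lambda_\beta}\,|x_\alpha^*A_kx_\beta|^2,
\]
where the quotient means $\varphi''$ at equal arguments. For $x\ge y$ we have
\[
\frac{\varphi'(x)-\varphi'(y)}{x-y}\le\varphi'(x)h(y)+\varphi''(x)\chi(y)^2 .
\]
Indeed, the left side vanishes if $x\le2$. If $x>2$, it is at most $\varphi'(x)/(2-y)$ when $y\le1$, and at most $\varphi''(x)$ when $y>1$. The right side is nonnegative for all $x,y$, so adding its transpose gives a bound valid for either order of the arguments. Therefore
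\begin{align*}
\mu'(u)&\le\Ex\trace\varphi'(X_u)\big[S(h(X_u))-\Delta(G)\big]+\Ex\trace\varphi''(X_u)S(\chi(X_u)^2)\\
&\le\Ex\trace\varphi'(X_u)\diag\big((U_i)_++2\big)+2\,\Ex\trace\varphi''(X_u)\diag(V_i),
\end{align*}
by \eqref{eq:S}. H\"older's inequality for $\Ex\trace$, together with \eqref{eq:UV} and $n^{1/p}\le e$, yields
\[
\mu'\le Cp\,\mu^{1-1/p}+Cp\,\mu^{1-2/p}\le Cp\,(1+\mu)^{1-1/p}.
\]
Hence $\mu(1)^{1/p}\le C$. By Markov's inequality, $\lambda_{\max}(X_1)\le2+e^2C$ with probability at least $1-e^{-2p}$.
\end{proof}

To apply Lemma~\ref{lem:layer} repeatedly we must retain control of the diagonal of $N^{-1}$. Given weights $\tau_j\in(0,1]$, define
\[
\cK=\{N\text{ Hermitian}:N\succeq\tau_je_je_j^*\text{ for every }j\}.
\]
Equivalently, $N$ is positive definite and $(N^{-1})_{jj}\le1/\tau_j$ for all $j$. Maintaining a resolvent bound through a sequence of updates is the idea behind the barrier method of \citet{BSS12}. The point of the next lemma is that its cost depends on the support of the layer, and not on the size of $N$.

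\begin{lemma}\label{lem:propagate}
Let $Z$ be a $(b,1)$-layer supported on $J\times J$, with $J$ nonempty, and let $D(Z)=\diag(\sum_jb_{ij}^2/\tau_j)_i$. Suppose that $p\ge4$, $e^p\ge3|J|/b^2$ and $\delta=(b^2p)^{1/6}\le1$. For each deterministic $N\in\cK$, with probability at least $1-e^{-p}$,
\[
N+D(Z)+C_2\delta P_J+2bI-Z\in\cK,\qquad C_2=C_1+2 .
\]
\end{lemma}

\begin{proof}
Note that $b\le\delta\le1$. Put $H=D(Z)+C_2\delta P_J-Z$, which is supported on $J\times J$. We first claim that, for each fixed $j$, with probability at least $1-e^{-2p}$,
\begin{equation}\label{eq:onej}
N+bI+H\succeq\tau_je_je_j^* .
\end{equation}
Let $Q=N+bI+\delta P_J$ and $Q_j=Q-\tau_je_je_j^*$. Then $Q_j$ is positive definite and $Q_j\succeq\delta P_J$. Its Schur complement $N_j=((Q_j^{-1})_{JJ})^{-1}$ satisfies $y^*N_jy=\min\{x^*Q_jx:x|_J=y\}$. So $N_j\succeq\delta I$, and $N_j$ extended by zeros is at most $Q_j$.

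The difference $Q_j^{-1}-Q^{-1}$ is positive semidefinite of rank one. Its $J\times J$ block is at most $N_j^{-1}$, and therefore has trace at most $1/\delta$. Since $Q\in\cK$, we get
\[
\Delta(N_j^{-1})\preceq D(Z)+(b^2/\delta)P_J\preceq D(Z)+\delta P_J .
\]
Lemma~\ref{lem:layer}, applied to $N_j$ in dimension $|J|$, now proves \eqref{eq:onej}.

There may be too many indices $j$ for a union bound, but only a few of them are strongly affected by $Z$. Let $\tilde N=N+2bI$, and let $\Pi$ be the orthogonal projection onto the range of $\tilde N^{-1}P_J$. Put
\[
J'=J\cup\{j:|\Pi e_j|^2>b^2/2\}.
\]
Since $\trace\Pi=|J|$, we have $|J'|\le3|J|/b^2\le e^p$. So with probability at least $1-e^{-p}$, \eqref{eq:onej} holds for all $j\in J'$. On this event we also have $\tilde N+H\succeq bI$.

It remains to treat $j\notin J'$. Write any vector as $x=x'+x''$, with $x'$ in the range of $\Pi$ and $x''|_J=0$. This is possible because $(\tilde N^{-1})_{JJ}$ is invertible. Since $\tilde Nx'$ is supported on $J$ and $Hx''=0$,
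\[
x^*(\tilde N+H)x=x'^*(\tilde N+H)x'+x''^*\tilde Nx''\ge b|x'|^2+(\tau_j+b)|x_j''|^2 .
\]
On the other hand $|x_j'|^2\le b^2|x'|^2/2$, so
\[
\tau_j|x_j|^2\le\tau_j(1+\tau_j/b)|x_j'|^2+(\tau_j+b)|x_j''|^2\le b|x'|^2+(\tau_j+b)|x_j''|^2 .
\]
Hence $\tilde N+H\in\cK$.
\end{proof}

\subsection{Freezing the Channels along a Frequency Tree}

Suppose that $0<s<\infty$ and $\Gamma<\infty$. Fix a finite submatrix $X$ of $F$ and a finite set $T\subset\T$, and identify points of $T$ at $d$-distance zero. Choose partitions $\mathcal A_n$ for which the sums defining $\gamma_2(T,d)$ are at most $2\Gamma$.

For $l\ge0$ put $\varepsilon_l=2^{1-l}s$, and let $n_l(t)$ be the least $n$ with $\diam A_n(t)\le\varepsilon_l$. The sets $A_{n_l(t)}(t)$ form a partition of $T$, the function $n_l$ is constant on each of them, and these partitions are nested in $l$. We regard their cells as the \emph{nodes} of a tree, distinguishing equal cells at different levels. The node of level $l$ containing $t$ is denoted $a_l(t)$, and the root is $T$. Give $a=a_l(t)$ the weight $w(a)=2^{n_l(t)+1}+l+1$. Then
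\begin{equation}\label{eq:weights}
\sum_ae^{-w(a)}\le\frac14,\qquad \max_{t\in T}\sum_{l\ge0}\varepsilon_l\sqrt{w(a_l(t))}\le C(s+\Gamma).
\end{equation}
The first sum is at most $\sum_le^{-l-1}\sum_n(2/e^2)^{2^n}$. For the second, note that for $n\ge1$ the $\varepsilon_l$ with $n_l(t)=n$ add up to at most $2\diam A_{n-1}(t)$.

We freeze each entry at the first node where its standard deviation is known to good relative accuracy. From then on its dependence on frequency is charged to a single scalar process.

\begin{proposition}\label{prop:freeze}
Let $K\ge2$ and $b_l=5K\varepsilon_l$. The tree can be stopped at a finite level $l_*$, and its nodes given independent matrices $Z^a$ with independent complex Gaussian entries, so that $Z^{\mathrm{root}}=0$ and the following hold for $Z(t)=\sum_{l\le l_*}Z^{a_l(t)}$.
\begin{enumerate}
\item[(a)] If $a$ has level $l$ and $Z^a_{ij}\not\equiv0$, then $b_l/5\le\norm{Z^a_{ij}}_2\le b_l$ and $s_{ij}\ge b_l/5$.
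\item[(b)] The summands of $Z(t)$ have disjoint supports, and $\norm{Z_{ij}(t)}_2\le(1+2/K)\norm{X_{ij}(t)}_2$.
\item[(c)] $\Ex\max_T\norm{X(t)}\le(1+1/K)\,\Ex\max_T\norm{Z(t)}+CK(s+\Gamma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call $(i,j)$ \emph{active} at a node $a$ of level $l$ if $\norm{X_{ij}(t)}_2\ge K\varepsilon_l$ for all $t\in a$. Nothing is active at the root, and activity passes to descendants. If $(i,j)$ is not active at $a$, then
\begin{equation}\label{eq:inactive}
\norm{X_{ij}(t)}_2\le(K+1)\varepsilon_l\le2K\varepsilon_l\qquad(t\in a).
\end{equation}
Choose $l_*$ so that the nodes of level $l_*$ are single points, at which every entry of positive variance is active.

Pick a point $t_a$ in each node. If $(i,j)$ is active at a node $a$ of level $l$ but not at its parent, let $Z^a_{ij}$ have the law of
\[
X_{ij}(t_a)+\sqrt K\,\varepsilon_l(g+\ii g'),
\]
where $g,g'$ are standard Gaussians independent of each other and of $X$. Otherwise let $Z^a_{ij}=0$. Take all these variables independent. In the first case $\norm{Z^a_{ij}}_2^2=\norm{X_{ij}(t_a)}_2^2+2K\varepsilon_l^2$. Property (a) follows from activity at $a$ and from \eqref{eq:inactive} at the parent. Property (b) follows from $\varepsilon_l\le\norm{X_{ij}(t)}_2/K$ for $t\in a$, since $(1+1/K)^2+2/K\le(1+2/K)^2$. Moreover, for $t\in a$ and $q\in\C$,
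\begin{equation}\label{eq:dominate}
\begin{aligned}
\norm{\re qX_{ij}(t)}_2^2&\le(1+1/K)\norm{\re qX_{ij}(t_a)}_2^2+(1+K)|q|^2\varepsilon_l^2\\
&=(1+1/K)\norm{\re qZ^a_{ij}}_2^2 .
\end{aligned}
\end{equation}

For (c), write $\norm{X(t)}=\sup_q\xi(t,q)$, where $\xi(t,q)=\re\sum_{ij}q_{ij}X_{ij}(t)$ and $q$ ranges over rank-one matrices with $\norm q_\HS=1$. Define $\zeta(t,q)$ in the same way from $Z(t)$. Let $t\ne t'$, and let $l$ be the level of the last node containing both. If $(i,j)$ is active there, then $Z_{ij}(t)=Z_{ij}(t')$. Dropping the indices $ij$, we use the identity $qX(t)-q'X(t')=(q-q')X(t)+q'(X(t)-X(t'))$ and \eqref{eq:dominate} to get
\[
\norm{\re(qX(t)-q'X(t'))}_2^2\le(1+1/K)^2\norm{\re(qZ(t)-q'Z(t'))}_2^2+(1+K)|q'|^2\varepsilon_l^2 .
\]
If $(i,j)$ is not active there, \eqref{eq:inactive} bounds the left side by $8K^2\varepsilon_l^2(|q|^2+|q'|^2)$. Summing over the independent entries gives
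\[
\norm{\xi(t,q)-\xi(t',q')}_2^2\le(1+1/K)^2\norm{\zeta(t,q)-\zeta(t',q')}_2^2+16K^2\varepsilon_l^2 .
\]
For $t=t'$ this holds without the last term, by \eqref{eq:dominate}.

Let $W(t)=8K\sum_{l\le l_*}\varepsilon_lg_{a_l(t)}$, with new independent standard Gaussians $g_a$. For $t\ne t'$ as above, $\norm{W(t)-W(t')}_2^2\ge32K^2\varepsilon_l^2$. By (G1),
\[
\Ex\sup\xi\le(1+1/K)\,\Ex\sup\zeta+\Ex\max W .
\]
The first part of \eqref{eq:weights} and a union bound give $\Ex\max_a|g_a|/\sqrt{w(a)}\le C$. The second part then gives $\Ex\max W\le CK(s+\Gamma)$.
\end{proof}

\subsection{The General Test}

With these tools we can state and prove the main result.

\begin{theorem}\label{thm:main}
Let $F$ be a finite or infinite array of independent causal channels. There are universal constants $c,C>0$ such that, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:main}
c(\rho+M)\le\Ex\normi F\le(1+\eta)\rho+C\big(\eta^{-3}M+\eta^{-1}\Gamma\big).
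\end{equation}
Suppose that $\Gamma<\infty$, as is the case under \eqref{eq:dsa}. Then $F$ is an $H_\infty$ process if and only if both of the following conditions hold:
\begin{enumerate}
\item $\displaystyle\sup_{t\in\T}\sup_i\sum_jk_{ij}(t,t)<\infty$ and $\displaystyle\sup_{t\in\T}\sup_j\sum_ik_{ij}(t,t)<\infty$;
\item $\displaystyle\sum_{i,j:\,s_{ij}>0}\exp(-\lambda/s_{ij}^2)<\infty$ for some $\lambda>0$.
\end{enumerate}
If either condition fails, then $\normi F=\infty$ almost surely. An array with finitely many channels is an $H_\infty$ process if and only if $\Gamma<\infty$.
\end{theorem}

\begin{proof}
We begin with the upper bound, for which we may assume that $\rho,M,\Gamma$ are finite and $s>0$. By Lemma~\ref{lem:circle} it suffices to treat $X$ and $T$ as in the previous subsection, with $X\not\equiv0$ on $T$. Fix an integer $K\ge2$, take the matrices $Z^a$ of Proposition~\ref{prop:freeze}, and put
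\[
r_1=(1+2/K)\max_T\rho_1,\qquad r_2=(1+2/K)\max_T\rho_2 .
\]
Rescale $F$ so that $r_1+r_2+M/c_0=1$, where $c_0\le1/7$ is a small universal constant chosen below. In particular $M\le c_0$.

Replace each $Z^a$ by its Hermitian dilation $\left[\begin{smallmatrix}0&Z^a\\(Z^a)^*&0\end{smallmatrix}\right]$. We call the indices of the dilation \emph{vertices}, and its nonzero entries \emph{edges}. Now $\norm{Z(t)}=\lambda_{\max}(Z(t))$, and $Z^a$ is a $(b_l,1)$-layer when $a$ has level $l$. Define $\cK$ with weight $\tau_i=r_2$ on the vertices that come from rows, and $\tau_i=r_1$ on those that come from columns. By Proposition~\ref{prop:freeze}(b),
\begin{equation}\label{eq:budget}
\diag(\tau_i)+\sum_lD(Z^{a_l(t)})\preceq(r_1+r_2)I\qquad(t\in T).
\end{equation}

\emph{Step 1: splitting each layer.} As in \citet{LvHY18}, we sort the vertices by their largest entry. The \emph{class} of a vertex is the least $\kappa\ge0$ such that its row or column of $X$ contains a channel with $s_{ij}\ge b_\kappa/5$. Vertices with no such $\kappa$ meet no edge. At most $2\exp(25M^2/b_\kappa^2)$ vertices have class $\kappa$. Every class is at least $\kappa_0$, the least $\kappa$ with $b_\kappa\le5s$, and $b_{\kappa_0}\le7M\le1$.

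Let $a$ have level $l$. By Proposition~\ref{prop:freeze}(a), the edges of $Z^a$ join vertices of class at most $l$, and each vertex meets at most $25/b_l^2$ of them. Write $Z^a=\sum_{\kappa=\kappa_0}^lZ^{a,\kappa}$, where $Z^{a,\kappa}$ contains the edges for which the smaller class of an endpoint is $\kappa$. Let $J_{a,\kappa}$ be the set of endpoints of these edges. Its vertices have classes between $\kappa$ and $l$, and
\[
\frac{3|J_{a,\kappa}|}{b_l^2}\le\frac{156}{b_l^4}\exp\Big(\frac{25M^2}{b_\kappa^2}\Big)\le e^{p_{l,\kappa}},\qquad
p_{l,\kappa}=\frac{25M^2}{b_\kappa^2}+\frac8{\sqrt{b_l}} .
\]
Since $b_l\le7M2^{\kappa-l}$, we also have
\begin{equation}\label{eq:delta}
\delta_{l,\kappa}:=(b_l^2p_{l,\kappa})^{1/6}=\big(25M^24^{\kappa-l}+8b_l^{3/2}\big)^{1/6}\le CM^{1/4}2^{-(l-\kappa)/4}.
\end{equation}
Choose $c_0$ so that the right side is at most one. Define the deterministic diagonal matrix
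\[
R^a=D(Z^a)+\sum_{\kappa=\kappa_0}^l\big(C_2\delta_{l,\kappa}P_{J_{a,\kappa}}+2b_lI\big).
\]
Apply Lemma~\ref{lem:propagate} in succession to the nonzero matrices $Z^{a,\kappa}$, conditioning each time on the earlier ones. If $m=l-\kappa_0\ge0$, the total failure probability is at most $(m+1)\exp(-8\cdot2^{m/2})\le\frac12$. If $l<\kappa_0$, then $Z^a=R^a=0$. Thus for every fixed $N\in\cK$,
\[
\Prob(N+R^a-Z^a\in\cK)\ge\tfrac12 .
\]
This is the event that $\max_j\lambda_{\max}(\tau_je_je_j^*+Z^a-N-R^a)\le0$. The maximum is a $\sqrt2\,b_l$-Lipschitz function of the underlying Gaussians, so (G2) gives
\begin{equation}\label{eq:step}
\Prob\Big(N+R^a+2b_l\sqrt{w(a)}\,I-Z^a\notin\cK\Big)\le e^{-w(a)} .
\end{equation}

\emph{Step 2: descending the tree.} Put $N^{\mathrm{root}}=\diag(\tau_i)\in\cK$. For a node $a$ of level $l$ with parent $a'$, put
\[
N^a=N^{a'}+R^a+2b_l\sqrt{w(a)}\,I-Z^a .
\]
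Since $Z^a$ is independent of $N^{a'}$, \eqref{eq:step} gives $\Prob(N^{a'}\in\cK,\ N^a\notin\cK)\le e^{-w(a)}$. By \eqref{eq:weights}, with probability at least $3/4$ every $N^a$ lies in $\cK$ and is therefore positive definite.

We add up the deterministic terms along a branch. A vertex of class $m$ can lie in $J_{a_l(t),\kappa}$ only if $\kappa\le m\le l$. By \eqref{eq:delta}, the projections contribute to its diagonal entry at most
\[
CM^{1/4}\sum_{\kappa\le m}\ \sum_{l\ge m}2^{-(l-\kappa)/4}\le CM^{1/4}.
\]
The terms $2b_lI$ contribute $\sum_{l\ge\kappa_0}2(l-\kappa_0+1)b_l\le CM$. The remaining terms are bounded by \eqref{eq:budget} and \eqref{eq:weights}. Hence, with probability at least $3/4$,
\[
\max_T\norm{Z(t)}\le r_1+r_2+CM^{1/4}+CK(M+\Gamma).
\]
The left side is the supremum of the variables $\zeta(t,q)$, whose variances are at most $(2s)^2$. By (G2) its expectation obeys the same bound with a larger $C$.

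\emph{Step 3: the leading term.} Undoing the scaling turns $CM^{1/4}$ into
\[
C(r_1+r_2+M/c_0)^{3/4}M^{1/4}\le(r_1+r_2)/K+C'K^3M,
\]
by Young's inequality. Proposition~\ref{prop:freeze}(c) now gives
\[
\Ex\max_T\norm{X(t)}\le(1+C/K)\Big(\max_T\rho_1+\max_T\rho_2\Big)+C(K^3M+K\Gamma).
\]
Split $T$ into at most $K$ parts on each of which $\rho_1$ varies by at most $\rho/K$, and apply this bound to each part. On each part, $\max\rho_1+\max\rho_2\le(1+1/K)\rho$. By (G2), taking the maximum over the parts adds at most $Cs\sqrt{\log K}$ to the expectation. Choosing $K=\lceil C/\eta\rceil$ with $C$ large enough proves the upper bound in \eqref{eq:main}.

\emph{Step 4: the lower bound.} A Gaussian vector satisfies $\Ex|\xi|^4\le3(\Ex|\xi|^2)^2$, and hence $\Ex|\xi|\ge(\Ex|\xi|^2/3)^{1/2}$. Applying this to finite parts of the rows and columns of $F(t)$, and using Lemma~\ref{lem:circle}, gives $\Ex\normi F\ge c\rho$. Next take any $m$ channels with $s_{ij}\ge\varepsilon$, and evaluate each at a frequency where its variance peaks. The real or the imaginary part of each value has variance at least $\varepsilon^2/2$. The values are independent, so their expected maximal modulus is at least $c\varepsilon\sqrt{\log(1+m)}$. Thus $\Ex\normi F\ge cM$.

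\emph{Step 5: the criteria.} Condition 1 says that $\rho<\infty$, and Condition 2 says that $M<\infty$. Indeed, if the series has finite sum $B$, then $s<\infty$ and $\nu(\varepsilon)\le Be^{\lambda/\varepsilon^2}$, so $M<\infty$. Conversely, the $m$th largest $s_{ij}$ is at most $M/\sqrt{\log(1+m)}$, so any $\lambda>M^2$ works. The criterion and the almost sure alternative now follow from \eqref{eq:main} and (G3).

For finitely many channels, $\rho$ and $M$ are finite, so $\Gamma<\infty$ is sufficient. For necessity, let $F'$ be an independent copy of $F$. The increments of the real process $\sum_{ij}(\re f_{ij}(t)+\im f'_{ij}(t))$ dominate $d$. By (G4) and Lemma~\ref{lem:circle}, $\Gamma\le C\sum_{ij}\Ex\normi{f_{ij}}$, which is finite for an $H_\infty$ process by (G3).
\end{proof}

\begin{remark}
The coefficient of $\rho$ in \eqref{eq:main} cannot be taken below one, whatever the coefficients of $M$ and $\Gamma$. A constant $n\times n$ array with independent $\mathcal N(0,1/n)$ entries has $\rho=2$, $\Gamma=0$ and $M\to0$, and its norm tends to $2$ \citep{G80}.
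\end{remark}

\begin{remark}
The scalar test of \citet{DSA22} is a special case. Their trace condition serves to make $f$ a Gaussian element of $H_2$. Such an element has square-integrable norm, so its covariance, which they assume continuous, satisfies Definition~\ref{def:array}. Their continuity condition gives \eqref{eq:dsa}. The necessary and sufficient form of the scalar statement is a consequence of \citet{T87}; what Theorem~\ref{thm:main} adds is uniformity in the number of channels.
\end{remark}

When $\Gamma<\infty$, the test can also be carried out one frequency at a time.

\begin{corollary}\label{cor:pointwise}
For an array $F$, let $\Phi=\sup_{t\in\T}\Ex\norm{F(t)}$. Then $\Phi\le\Ex\normi F\le C(\Phi+\Gamma)$.
\end{corollary}

\begin{proof}
The first inequality follows from Lemma~\ref{lem:circle}. Step 4, applied at a fixed $t$, shows that $\rho\le C\Phi$ and that at most $\exp(C\Phi^2/\varepsilon^2)-1$ channels have $k_{ij}(t,t)\ge\varepsilon^2/4$. Take finitely many channels with $s_{ij}\ge\varepsilon$, and let $T$ consist of one peak frequency for each. By the definition of $\gamma_2$, the set $T$ splits into at most $\exp(C\Gamma^2/\varepsilon^2)$ sets of diameter at most $\varepsilon/2$. Counting channels at one point of each set gives $1+\nu(\varepsilon)\le\exp(C(\Phi^2+\Gamma^2)/\varepsilon^2)$. So $M\le C(\Phi+\Gamma)$, and \eqref{eq:main} finishes the proof.
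\end{proof}

\section{Gain Bounds in the Frequency Domain}\label{sec:gain}

Theorem~\ref{thm:main} yields a robustness certificate that remains valid after Gaussian process regression, even though conditioning on data may couple the channels.

\begin{corollary}\label{cor:gain}
Let $F$ be an array for which the right side $B_\eta$ of \eqref{eq:main} is finite. Let $y$ be a finite, possibly empty, vector of observations that is jointly Gaussian with $F$, and let $\hat F=\Ex[F\mid y]$. Then for $\beta\in(0,1)$, almost surely,
\[
\Prob\Big(\normi{F-\hat F}>B_\eta+s\sqrt{2\log(1/\beta)}\ \Big|\ y\Big)\le\beta .
\]
\end{corollary}

\begin{proof}
The residual $F-\hat F$ is independent of $y$ and $\hat F$ is centered, so Jensen's inequality gives $\Ex\normi{F-\hat F}\le\Ex\normi F\le B_\eta$. For finitely supported unit vectors $u,v$, the variance of $\re u^*F(z)v$ is at most $s^2$, by independence and the Poisson formula. Conditioning does not increase this variance, so (G2) applies.
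\end{proof}

By the small-gain theorem, a controller that tolerates all additive perturbations of $\hat F$ of this size stabilizes the system with posterior probability at least $1-\beta$.

\subsection{Examples: Networks of Resonances and Delays}

\begin{example}[Separated resonances]
For $i,j\ge1$ put $m=i+j$, fix a real number $\beta$, and let
\[
f_{ij}(z)=m^{-\beta-3}\sum_{n\ge0}(1-m^{-3})^n\big(g_{ij}\cos(n/m)+g'_{ij}\sin(n/m)\big)z^{-n},
\]
with independent standard Gaussians $g_{ij},g'_{ij}$. Each channel is a scaled ``cozine'' process of \citet{DSA22} that resonates at frequency $1/m$. For $t=e^{\ii\theta}$ with $|\theta|\le\pi$,
\[
k_{ij}(t,t)=\tfrac12m^{-2\beta-6}\sum_\pm\big|1-(1-m^{-3})e^{\ii(\theta\pm1/m)}\big|^{-2},
\]
so $m^{-\beta}/\sqrt2\le s_{ij}\le m^{-\beta}$. Thus $M<\infty$ exactly when $\beta>0$.

Suppose that $\beta>0$. At most one $m$ satisfies $\big||\theta|-1/m\big|<1/(4m^2)$, and for every other $m$ the variance is at most $Cm^{-2}$. Hence $\rho<\infty$. Also
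\[
d(t,t')\le C\sup_mm^{-\beta}\min(1,m^3|t-t'|)\le C|t-t'|^{\min(1,\beta/3)},
\]
so $\Gamma<\infty$ by \eqref{eq:modulus}. This infinite network is therefore an $H_\infty$ process if and only if $\beta>0$. For $\beta\le1/2$, every row has $\sum_js_{ij}^2=\infty$, so a bound that replaces each variance by its peak value is infinite.
\end{example}

\begin{example}[Delays]\label{ex:delays}
Let $F$ be block diagonal, with an $n\times n$ block $(n^{-1/2}g_{nij}z^{-m_{nij}})_{ij}$ for each $n\ge1$. Here the $g_{nij}$ are independent standard Gaussians and the $m_{nij}$ are nonnegative integers. For any choice of delays, $\rho=2$ and $M<\infty$.

If $m_{nij}\le n$, then $d(t,t')\le\sqrt{2|t-t'|}$, and $F$ is an $H_\infty$ process. Its realizations need not be continuous in norm anywhere on $\T$. For $m_{nij}=n$ we have, almost surely, $\norm{F(t)-F(t')}\ge2\limsup_n|t^n-t'^n|\ge2$ for all $t\ne t'$.

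Suppose instead that the delays in each block are distinct powers of $4$. A nested-interval argument then gives a $\theta$ at which $\operatorname{sign}(g_{nij})\cos(m_{nij}\theta)\ge1/2$ for all $i,j$ in the $n$th block. Testing on constant unit vectors shows that the gain of this block is at least $\frac12n^{-3/2}\sum_{ij}|g_{nij}|$, whose mean is of order $\sqrt n$. So $F$ is not an $H_\infty$ process, although every channel is a polynomial in $z^{-1}$ and Conditions 1 and 2 hold. The regularity hypothesis of Theorem~\ref{thm:main} therefore cannot be imposed on each channel separately.
\end{example}

Our last construction shows that $\rho$ cannot be replaced in \eqref{eq:main} by the single-frequency gain $\Phi$ of Corollary~\ref{cor:pointwise}.

\begin{proposition}\label{prop:gap}
There are a constant $\lambda>1$ and a sequence of finite arrays with $\Phi=1$, $M+\Gamma\to0$ and $\Ex\normi F\ge\lambda$.
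\end{proposition}

\begin{proof}
Let $\beta=\frac12\Prob(|g|\ge3)$ for a standard Gaussian $g$, and put $\Lambda=40/\beta$. For large $n$, let $m=\lfloor\beta n\rfloor$ and let $A$ be an $n\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. For a set $J$ of $m$ rows, let $A_J$ be the corresponding square submatrix. The classical bounds $\Ex\norm A\le1+\sqrt{n/m}$ and $\Ex\norm{A_J}\le2$, together with (G2), give
\[
\Ex(5\norm A^2-\Lambda)_+\to0,\qquad \Ex\norm{A_J}^2\le4+o(1).
\]
For a unit vector $x$ we have $|A^*x|^2\le\frac54\norm{A_J}^2+5\norm A^2|x-P_Jx|^2$. Hence, for each fixed $J$,
\begin{equation}\label{eq:fixedJ}
\Ex\norm{AA^*+\Lambda P_J}\le\Lambda+\tfrac54\Ex\norm{A_J}^2+\Ex(5\norm A^2-\Lambda)_+\le\Lambda+5+o(1).
\end{equation}
On the other hand, with probability tending to one, at least $m$ entries of the first column of $A$ have modulus at least $3/\sqrt m$. In that case $\max_J\norm{AA^*+\Lambda P_J}\ge\Lambda+9$.

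We now let the frequency select $J$. Choose continuous functions $\psi_J:\T\to[0,1]$ with disjoint supports, each with maximum one. By the Weierstrass and Fej\'er--Riesz theorems, there is a diagonal matrix $Q$ of polynomials in $z^{-1}$ with $\norm{QQ^*-\Lambda\sum_J\psi_JP_J}\le1/n$ on $\T$. Set
\[
F(z)=\begin{bmatrix}A&Q(z)W\end{bmatrix},
\]
where $W$ is an $n\times n'$ matrix, independent of $A$, with independent $\mathcal N(0,1/n')$ entries. Take $n'\ge n$ so large that $\Ex\norm{WW^*-I}\le1/n$ and, by \eqref{eq:modulus}, $\Gamma\le1/n$. Counting entries gives $M=O(\sqrt{\log n/n})$.

We have $FF^*=AA^*+QWW^*Q^*$. At each $t$ there is a $J$ with $QQ^*\preceq\Lambda P_J+I/n$, so \eqref{eq:fixedJ} gives $\Phi^2\le\Lambda+5+o(1)$. For each $J$ there is a $t$ with $QQ^*\succeq\Lambda P_J-I/n$, so $\Phi^2\ge\Lambda-o(1)$ and $\Ex\normi F\ge\sqrt{\Lambda+9}-o(1)$. Dividing $F$ by $\Phi$ completes the proof.
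\end{proof}

\section{Conclusion}

For transfer matrices with independent causal Gaussian channels and $\Gamma<\infty$, membership in $H_\infty$ is decided by the variances on the unit circle. The same covariance data bound the gain with constants that do not depend on the size of the system, both for the prior and for the error of the posterior mean.

The result has three limitations. For infinitely many channels, $\Gamma<\infty$ is a hypothesis of the criterion: Example~\ref{ex:delays} shows that it cannot be omitted, and we give no criterion for arrays that violate it. The proof relies on independence of the channels under the prior. Finally, we have not computed the constant $C$ or optimized the powers of $\eta$, and a numerical value of $C$ would be needed to use Corollary~\ref{cor:gain} in a design.

\end{document}
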